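\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf Exact Criteria for Solvability and Well-Posedness in $L^1$\\ of Scalar BSDEs with a Lipschitz Nonlinearity $g(Z)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

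\noindent{\bf Abstract.} The quadratic recursive cost of a square integrable control is given by a scalar BSDE whose data are only integrable. We consider generators $E(s)y+F(s)g(z)+f(s)$, where $E,F$ are bounded and deterministic, $F\ge0$, $F\not\equiv0$, and $g$ is any Lipschitz function on $\R^d$ with $g(0)=0$. For each individual $g$, we decide whether class (D) solutions exist for all integrable data, and whether they are unique. Existence holds if and only if two growth integrals, one for $g^+$ and one for $g^-$, are both finite or both infinite. In the second case, which includes the linear equation, every integrable terminal value is reached from every initial value. Uniqueness for all integrable data is equivalent to an explicit series test on the nearly radial increments of $g$, and it implies existence and continuous dependence. The growth and the modulus of continuity of $g$, even taken together, do not determine the outcome of this test.

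\medskip
\noindent{\bf Keywords.} Backward stochastic differential equation in $L^1$, class (D), well-posedness, $g$-expectation, recursive cost functional.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 60H10, 60G44, 93E20, 49N10.

\section{Introduction.}

Fix $T>0$. Let $W(\cdot)$ be a $d$-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\Pb)$, with augmented natural filtration $\mathbb F=\{\cF_s\}_{s\ge0}$. For $d=1$, Li--Yong \cite{LY} studied the controlled system
\begin{equation}\label{state}
dX(s)=[A(s)X(s)+B(s)u(s)+b(s)]ds+[C(s)X(s)+D(s)u(s)+\sigma(s)]dW(s),\qquad X(0)=x,
\end{equation}
with controls in $\mathscr U^2=L^2_{\mathbb F}(0,T;\R^m)$ and the recursive cost $J(x;u(\cdot))=Y(0)$. Here $(Y(\cdot),Z(\cdot))$ solves the scalar backward stochastic differential equation (BSDE, for short)
\begin{equation}\label{BSDE}
\left\{\begin{array}{l}
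dY(s)=-[E(s)Y(s)+F(s)g(Z(s))+f(s)]ds+Z(s)\cdot dW(s),\qquad s\in[0,T],\\[1mm]
Y(T)=\xi,
\end{array}\right.
\end{equation}
with $g(z)=z$. Since $\xi$ is quadratic in $X(T)$ and $f(s)$ is quadratic in $(X(s),u(s))$, one only knows that
\begin{equation}\label{L1}
\E\Big[|\xi|+\int_0^T|f(s)|ds\Big]<\infty.
\end{equation}
We call $(\xi,f(\cdot))$ {\it integrable data} if $\xi$ is $\cF_T$-measurable, $f(\cdot)$ is progressively measurable, and \eqref{L1} holds. We study \eqref{BSDE} for every $d\ge1$ under the following hypotheses.

\medskip
{\bf(H1)} $E(\cdot),F(\cdot)\in L^\infty(0,T;\R)$ are deterministic, $F(\cdot)\ge0$, and $\int_0^TF(s)ds>0$.

\smallskip
{\bf(H2)} $g:\R^d\to\R$ satisfies $g(0)=0$ and $|g(z)-g(z')|\le|z-z'|$.

\medskip\noindent
Any other Lipschitz constant can be moved into $F(\cdot)$. The equation of \cite{LY} is covered for $F(\cdot)\not\equiv0$ of any sign, on replacing $W$ by $\int\operatorname{sgn}(F)dW$, with $\operatorname{sgn}0=1$.

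The study of such equations goes back to Peng's extension of the $g$-expectation to integrable random variables \cite{Peng}. Briand--Delyon--Hu--Pardoux--Stoica \cite{BDHPS} proved existence and uniqueness with $Y(\cdot)$ of class (D), for Lipschitz generators growing like $|z|^\alpha$, $\alpha<1$. Fan--Hu--Tang \cite{FHT} reached the growth $|z|/(\ln|z|)^\lambda$, $\lambda>\frac12$, and its iterated logarithmic refinements. For uniqueness, they imposed the same bound on the modulus of continuity; see also the survey \cite{FHT2}. These results allow more general generators than \eqref{BSDE}, but they give only sufficient conditions.

For $g(z)=|z|$, Hu--Tang \cite{HT} found integrable data without a solution. Generators of linear growth have therefore been treated by asking more of the data and the solution \cite{HT,BHT,RTY}. In linear quadratic (LQ, for short) problems, Yong \cite{Yong} used controls with moments of order $p>2$, Li--Yong \cite{LY} used a generalized solution on a dense set of controls, and Ma--Liu--Meng \cite{MLM} imposed integrability under a second measure. This leaves the following problem.

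\medskip
{\bf Problem ($L^1$).} For exactly which $g$ does \eqref{BSDE} have a class (D) solution for all integrable data? For exactly which $g$ is that solution always unique?

\medskip
We answer both questions under (H1)--(H2). The main points are the following.

\smallskip
$\bullet$ Solvability for all integrable data is characterized in Theorem \ref{ThE}. It does not require sublinear growth. In particular, the linear equation of \cite{LY} with $F(\cdot)\not\equiv0$ always has class (D) solutions, and $Y(0)$ can be any real number.

\smallskip
$\bullet$ Uniqueness for all integrable data is characterized in Theorem \ref{ThU} by a deterministic test on $g$. Uniqueness alone implies existence and continuous dependence.

\smallskip
$\bullet$ No condition on growth and modulus of continuity can replace this test. Two generators may share both, while only one is well-posed. Moreover, the well-posed generators do not form a convex set.

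\smallskip
$\bullet$ The same test decides when \eqref{BSDE} defines a cost functional on all of $\mathscr U^2$ for every LQ problem, indefinite weights being allowed.

\smallskip
The non-uniqueness found here takes place within class (D). This differs from the examples of Xing \cite{Xing}, where the second solution lies outside that class.

Section 2 states the results and proves some basic estimates. Section 3 treats solvability, and Section 4 treats well-posedness. Examples and the application to recursive costs are in Section 5, and Section 6 concludes.

\section{BSDE in $L^1$ and the Main Results.}

\begin{definition}
A {\it solution} of \eqref{BSDE} is a progressively measurable pair $(Y(\cdot),Z(\cdot))$ satisfying the equation, such that $\int_0^T|Z(s)|^2ds<\infty$ a.s., and $Y(\cdot)$ is continuous and of {\it class} (D). The latter means that the variables $Y(\tau)$, for stopping times $\tau\le T$, are uniformly integrable. We write $\|Y\|_D=\sup_\tau\E|Y(\tau)|$.
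\end{definition}

A {\it gauge} is a nondecreasing function $h$ on $[0,\infty)$ with $0\le h(r)\le r$. For a gauge $h$, put
$$I(h;r',r'')=\int_{r'}^{r''}\frac{h(r)^2}{r^3}dr.$$
The growth of $g$ is described by
$$g_\pm(r)=\max_{|z|\le r}\big(\pm g(z)\big),\qquad \bar g=g_+\vee g_-,\qquad I_\pm=I(g_\pm;1,\infty).$$

\begin{theorem}\label{ThE}
Let {\rm(H1)--(H2)} hold. Then \eqref{BSDE} has a solution for all integrable data if and only if $I_+$ and $I_-$ are both finite or both infinite. More precisely:

{\rm(i)} If both are finite, there is a solution for all integrable data.

{\rm(ii)} If both are infinite, then for all integrable data and every $y\in\R$ there is a solution with $Y(0)=y$.

{\rm(iii)} If exactly one is infinite, there is an integrable $\xi$ for which \eqref{BSDE}, with $f(\cdot)=0$, has no solution.
\end{theorem}

Uniqueness depends on finer information. For $0<\rho\le\frac14$, define the gauge
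\begin{equation}\label{omega}
\omega_\rho(r)=\sup\Big\{\frac{|g(\eta+w)-g(\eta+\vartheta w)|}{\rho}-\rho|\eta|\;\Bigm|\;\eta\in\R^d,\ |w|\le r,\ 1-\rho\le\vartheta\le1\Big\}.
\end{equation}
It measures the change of $g$ under small dilations about a centre $\eta$, with a weak penalty for moving the centre. With $\rho_i=2^{-2^i}$, we introduce the following condition.

\medskip
{\bf(U)} For every sequence $1\le r_1\le r_2\le\cdots$ of real numbers,
$$\sum_{i=1}^\infty\frac{4^i}{1+I(\omega_{\rho_i};r_i,r_{i+1})}=\infty.$$

\begin{theorem}\label{ThU}
Let {\rm(H1)--(H2)} hold. The following are equivalent.

{\rm(a)} The function $g$ satisfies {\rm(U)}.

{\rm(b)} For all integrable data, \eqref{BSDE} has at most one solution.

{\rm(c)} For all integrable data, \eqref{BSDE} has exactly one solution, and $(\xi,f(\cdot))\mapsto Y(\cdot)$ is continuous from the norm \eqref{L1} to $\|\cdot\|_D$.

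\noindent If {\rm(U)} fails, then for $f(\cdot)=0$ and some integrable $\xi$ there are two solutions with different values of $Y(0)$.
\end{theorem}

The idea behind (U) is as follows. The difference of two solutions may climb through levels $r_1,r_2,\dots$ on events of decreasing probability. Up to a constant, the $i$-th term of the series is the time in which the drift can reduce its mean by a power of $\rho_i$ between $r_i$ and $r_{i+1}$. Uniqueness fails when the total time is finite.

\medskip
We first simplify the equation. Let $\Lambda(s)=\Lambda_0\exp\int_0^sE(\theta)d\theta$, with $\Lambda_0$ so large that $F\le\Lambda$. Replace $Y(s)$ by $\Lambda(s)Y(s)+\int_0^s\Lambda f\,d\theta$, and use the clock $\int_0^s\Lambda^2d\theta$, in which $\int\Lambda\,dW$ is a Brownian motion. This removes $E$ and $f$, changes $F$ into $F/\Lambda$, and preserves $Z$, $g$ and class (D). The new terminal value is $\Lambda(T)\xi+\int_0^T\Lambda f\,d\theta$. Hence it suffices to prove both theorems for
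\begin{equation}\label{red}
dY(s)=-F(s)g(Z(s))ds+Z(s)\cdot dW(s),\qquad Y(T)=\xi,\qquad 0\le F(\cdot)\le1.
\end{equation}
We work with \eqref{red}, under (H1)--(H2), until the end of Section 4. The letter $K$ denotes positive constants, which never depend on $\rho$ or on the running indices.

We use existence, comparison and stability for Lipschitz BSDEs in $L^2$ (\cite{EPQ}). We also use It\^o's formula for functions with a locally Lipschitz derivative, and Girsanov's theorem for absolutely continuous measures (\cite[Chapters VI, VIII]{RY}). If $(Y,Z)$ obeys the dynamics \eqref{red} and $|Y|\le m$ on $[0,\tau]$, then It\^o's formula for $Y^2$ gives
\begin{equation}\label{energy}
\E\int_0^\tau|Z(s)|^2ds\le(2+4T)m^2.
\end{equation}
For a gauge $h$ and $h_k=2^{-k}h(2^k)\in[0,1]$, one has
\begin{equation}\label{dyadic}
I(h;r',r'')\le\ln\frac{r''}{r'},\qquad \frac38h_{k-1}^2\le I(h;2^{k-1},2^k)\le\frac32h_k^2.
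\end{equation}

\begin{lemma}\label{LH}
For each gauge $h$, there is a Borel function $H$ on $(0,\infty)$ such that, for $r\ge0$, $y>0$ and $0<r'\le r''$,
$$h(r)\le y+H(y)r^2,\qquad 0\le yH(y)\le8,\qquad \int_{r'}^{r''}H(y)dy\le12\big(1+I(h;r',r'')\big).$$
\end{lemma}

\begin{proof}
Set $H(y)=4\sum_{k\in\mathbb Z}2^{-k}h_k{\bf1}_{\{y<2^kh_k\}}$. If $2^{k-1}<r\le2^k$ and $h(r)>y$, the $k$-th term is present, so $h(r)\le2^kh_k\le H(y)r^2$. Only indices with $2^k>y$ contribute to $H(y)$, which gives the second bound. The integral is at most $4\sum_{r'<2^k\le r''}h_k^2+8$, and \eqref{dyadic} gives the third.
\end{proof}

The next lemma uses the test function method of \cite{FHT,FHT2}.

\begin{lemma}\label{Ltest}
Let $h$ be a gauge with $I(h;1,\infty)<\infty$. Let $V(\cdot)$ be an It\^o process of class {\rm(D)}, with $dV=-b\,ds+Z\cdot dW$ and $b\le h(|Z|)$. Then, with $K=K(h,T)$,
$$V(s)\le K\big(1+\E[V(T)^+|\cF_s]\big),\qquad \E\int_0^T{\bf1}_{\{V\ge0\}}h(|Z|)ds<\infty.$$
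\end{lemma}

\begin{proof}
The function $H_1(y)=H(1+y)+e^{-y}$ is bounded and integrable on $[0,\infty)$. Let $\psi=0$ on $(-\infty,0]$, and $\psi'(y)=\exp(2\int_0^yH_1)-1$ for $y\ge0$. Then $\psi'$ is bounded, $\psi(y)\le Ky^+$, and $y^+\le K(1+\psi(y))$. By Lemma \ref{LH}, the drift of $\psi(V)$ is
$${\bf1}_{\{V\ge0\}}\big[-\psi'(V)b+(1+\psi'(V))H_1(V)|Z|^2\big]\ge{\bf1}_{\{V\ge0\}}h(|Z|)-K(1+\psi(V)).$$
Thus $e^{Ks}(1+\psi(V(s)))$ is a local submartingale of class (D), with drift at least ${\bf1}_{\{V\ge0\}}h(|Z|)$. Both claims follow.
\end{proof}

Suppose $I_\pm<\infty$. Applying the lemma to $\pm Y$ with $h=\bar g$, we see that every solution satisfies
\begin{equation}\label{apriori}
|Y(s)|\le K\big(1+\E[\,|\xi|\,|\cF_s]\big),\qquad \E\int_0^T|g(Z(s))|ds<\infty.
\end{equation}
In particular, $\int Z\cdot dW$ is of class (D). Conversely, if $\int Z\cdot dW$ is of class (D) for some process $Z$, the lemma with $b=0$ shows that $\E\int_0^T|g(Z)|ds<\infty$.

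\begin{lemma}\label{Lmono}
Let $I_\pm<\infty$. Let $(Y_n,Z_n)$ be solutions, with $Y_n$ monotone in $n$ and $|Y_n(T)|\le\bar\xi\in L^1$. Then $\lim_nY_n$ is the first component of a solution.
\end{lemma}

\begin{proof}
We localize as in \cite{BH}. By \eqref{apriori}, all $|Y_n|$ are dominated by one continuous, uniformly integrable martingale. Let $\tau_m$ be the first time it reaches $m$, capped at $T$. For large $m$, the processes $Y_n(\cdot\wedge\tau_m)$ are bounded by $m$ and solve the BSDE with generator ${\bf1}_{\{s\le\tau_m\}}F(s)g(z)$. Their terminal values converge in $L^2$. By \eqref{energy} and $L^2$ stability, the limit is continuous and solves the equation on $[0,\tau_m]$. Almost surely, $\tau_m=T$ for large $m$. The domination gives class (D).
\end{proof}

\section{A Forward System and Solvability.}

The difference $\delta=Y-Y'$ of two solutions and the martingale part $M$ of $Y'$ satisfy, with $\zeta=Z-Z'$,
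\begin{equation}\label{fwd}
d\delta=-F(s)[g(Z'+\zeta)-g(Z')]ds+\zeta\cdot dW,\qquad dM=Z'\cdot dW.
\end{equation}
We regard \eqref{fwd} as a forward system. A {\it control} is a progressively measurable, pathwise square integrable pair $(Z',\zeta)$. The {\it upward drift} is $\int F[g(Z'+\zeta)-g(Z')]^-ds$. When $Z'=0$, the pair $(\delta,\zeta)$ itself obeys the dynamics \eqref{red}.

\subsection{Two elementary moves}

Our controls are built from two moves, and vanish between them. They send $\delta$ either to zero or to a higher level, in a way reminiscent of staircase laminates \cite{Faraco}.

\medskip
{\it Fast move to $\{0,x'\}$.} Let $s'<s''$, let $\delta(s')\in[0,x']$, and let $a$ be bounded and $\cF_{s'}$-measurable. For a small vector $e\ne0$, use $\zeta(s)=(s''-s)^{-1/2}e$ and $Z'=a\zeta$ until $\delta$ hits $\{0,x'\}$. The total variation of the drift is at most $\theta=2|e|\sqrt{s''-s'}$, which is as small as we please. Since $\int_{s'}^{s''}(s''-s)^{-1}ds=\infty$, the hit occurs before $s''$ a.s. Moreover,
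\begin{equation}\label{fast}
\E[\delta(s'')|\cF_{s'}]\le\delta(s')+\theta,\qquad M-a\delta\ \hbox{ changes by at most }|a|\theta.
\end{equation}

{\it Slow move.} Fix $c_0>0$ and let $\cS=\{s\mid F(s)\ge c_0\}$. Suppose that vectors $z,\zeta$ and numbers $\Delta>0$, $\kappa\in(0,1]$ satisfy
\begin{equation}\label{chord}
g(z+\zeta)-g(z)=\Delta,\qquad|\zeta|\le\Delta/\kappa.
\end{equation}
For $\beta\ge4$, put
\begin{equation}\label{par}
x=\Delta/\beta,\qquad t=\kappa^2/\beta^2,\qquad\gamma=\kappa^2/\beta\le\tfrac14.
\end{equation}
Let $[s',s'']$ meet $\cS$ in a set of measure $t$, and let $\delta(s')=x$. Use the constant control $(z,\zeta)$ at times in $\cS\cap[s',s'']$, until $|\int_{s'}^s{\bf1}_\cS\,dW|$ reaches $\sqrt t/4$. Let $w_*$ be the final value of this stopped integral. Then
\begin{equation}\label{slow}
\delta(s'')=x+\zeta\cdot w_*-D,\qquad \E w_*=0,\quad|w_*|\le\sqrt t/4,\quad0\le D\le\gamma x,\quad\E D\ge c_1\gamma x,
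\end{equation}
where $D$ is the accumulated downward drift and $c_1=c_0\Pb(\sup_{s\le1}|W(s)|<\frac14)>0$. There is no upward drift. Since $|\zeta|\sqrt t\le x$, the process $\delta$ stays in $[x/2,5x/4]$.

\begin{lemma}\label{LD}
Let $s'\le s_1<s_2<\cdots<s''$, and let a control be given on every $[s',s_n]$, consistently in $n$. Assume that $\delta\ge0$ is bounded on each $[s',s_n]$, and that the total upward drift is at most a constant $\theta$. Assume also that $\delta(s_n)\in\{0,x_n\}$ with $\inf_nx_n>0$, that the control vanishes after $s_n$ on $\{\delta(s_n)=0\}$, and that $\E\delta(s_n)\to0$. Then, almost surely, $\delta$ and the control vanish after some $s_n$. Extended by zero, $\delta$ is of class {\rm(D)} on $[s',s'']$, and $\E[\delta(\tau)|\cF_{s'}]\le\delta(s')+\theta$ for all stopping times $\tau$ in $[s',s'']$.
\end{lemma}

\begin{proof}
The first claim holds because $\Pb(\delta(s_n)>0)\to0$. Let $U(s)$ be the upward drift up to time $s$. Then $\delta-U$ is a local supermartingale bounded below, hence a supermartingale. This gives the last claim, and also
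$$\sup_\tau\E\big[\delta(\tau){\bf1}_{\{\tau>s_n\}}\big]\le\E\delta(s_n)+\E[U(s'')-U(s_n)]\to0.$$
As $\delta$ is bounded on $[s',s_n]$, it is of class (D).
\end{proof}

\begin{lemma}\label{Lthin}
Let $q_k\in[0,1]$ for $k\ge k_0$. There is a finite (possibly empty) or infinite sequence of indices $k_1,k_2,\dots$ such that
$$2^{k_1}q_{k_1}\ge2^{k_0},\qquad2^{k_{n+1}}q_{k_{n+1}}\ge4\cdot2^{k_n}q_{k_n},\qquad\sum_{n\ge1}q_{k_n}^2\ge\frac1{16}\Big(\sum_{k\ge k_0}q_k^2-2\Big).$$
\end{lemma}

\begin{proof}
Discard the indices with $q_k<2^{k_0-k}$, which contribute at most $4/3$. Group the others according to $l=\lfloor\log_2(2^kq_k)\rfloor$. If $k^*$ is the least index of a group, then $q_k\le2^{1+k^*-k}q_{k^*}$ in that group, so the group contributes at most $\frac{16}3q_{k^*}^2$. Keep only these least indices, and among them the best residue class of $l$ modulo $3$. Order them by $l$.
\end{proof}

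\subsection{Solvability for all integrable data}

\begin{proposition}\label{Pnull}
Let $I_+=\infty$, $\int_{s'}^{s''}F(s)ds>0$ and $x>0$. Then \eqref{red} has a nonnegative solution $N(\cdot)$ on $[s',s'']$ with $N(s')=x$ and $N(s'')=0$. It satisfies $\E[N(\tau)|\cF_{s'}]\le2x$ for all stopping times $\tau$ in $[s',s'']$.
\end{proposition}

\begin{proof}
Choose $c_0>0$ and $\beta_0\ge4$ with $|\cS\cap[s',s'']|>1/\beta_0$. Choose $k_0$ with $2^{k_0}\ge(\beta_0+1)x$. Apply Lemma \ref{Lthin} to $q_k=2^{-k}g_+(2^k)$, whose squares are not summable by \eqref{dyadic}. Put $\kappa_n=q_{k_n}$ and $\Delta_n=g_+(2^{k_n})$. Then \eqref{chord} holds with $z=0$ and some $\zeta_n$.

Let $\beta_n=\beta_0+\sum_{j\le n}\kappa_j^2$, and define $x_n,t_n,\gamma_n$ by \eqref{par}. Since $\beta_n\uparrow\infty$ and $\beta_{n}\le2\beta_{n-1}$,
$$x_1\ge x,\qquad x_{n+1}\ge2x_n,\qquad\sum_nt_n\le\int_{\beta_0}^\infty\frac{d\beta}{\beta^2}=\frac1{\beta_0},\qquad\sum_n\gamma_n\ge\frac12\int_{\beta_0}^\infty\frac{d\beta}\beta=\infty.$$
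So the following moves, all with $Z'=0$, fit into $[s',s'']$. First make a fast move to $\{0,x_1\}$. From $x_n$, make the $n$-th slow move and then a fast move to $\{0,x_{n+1}\}$. From $0$, do nothing.

Take the drift bounds $\theta_0,\theta_1,\dots$ of the fast moves with sum at most $x$, and with $\theta_n\le c_1\gamma_nx_n/2$ for $n\ge1$. By \eqref{fast} and \eqref{slow}, stage $n$ multiplies $\E\delta$ by at most $1-c_1\gamma_n/2$. Lemma \ref{LD} applies, and we take $N=\delta$.
\end{proof}

Replacing $(Y,Z,g)$ by $(-Y,-Z,-g(-\,\cdot))$ gives the corresponding statement for $I_-=\infty$ and $x<0$.

\begin{proof}[Proof of Theorem \ref{ThE}]
(i) The bounded solutions with terminal values $\xi^+\wedge n-\xi^-\wedge j$ are monotone in $n$ and in $j$. Apply Lemma \ref{Lmono} twice.

(ii) We follow the plan of Dudley's representation theorem \cite{Dudley}, with Proposition \ref{Pnull} keeping the process in class (D). Let $T_0$ be the least time after which $F=0$ a.e. On $[T_0,T]$ we take $Y(s)=\E[\xi|\cF_s]$, so we may assume $T_0=T$.

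Choose $0<s_1<s_2<\cdots\uparrow T$ with $\int_{s_n}^{s_{n+1}}F\,ds>0$, together with $\cF_{s_n}$-measurable $\xi_n$ taking finitely many values, such that $\E|\xi_n-\xi|\le2^{-n}$. Let $\xi_0=y$. Apply Proposition \ref{Pnull}, or its negative version, to each nonzero value of $\xi_{n-1}-\xi_n$. This gives a solution $N_n$ on $[s_n,s_{n+1}]$ going from $\xi_{n-1}-\xi_n$ to $0$. Extend it by zero to later times, and set
$$V_n=(\xi_n-\xi_{n-1}+N_n){\bf1}_{[s_n,T]},\qquad Y=y+\sum_{n\ge1}V_n.$$
Each $V_n$ is continuous and of class (D), with $\|V_n\|_D\le3\E|\xi_n-\xi_{n-1}|\le K2^{-n}$. Also, $\Pb(\sup_s|V_n(s)|\ge n^{-2})\le n^2\|V_n\|_D$. So the series converges uniformly a.s., and in $\|\cdot\|_D$. Thus $Y$ is continuous and of class (D), with $Y(0)=y$ and $Y(T)=\xi$.

On $[s_n,s_{n+1}]$ we have $Y=\xi_n+N_n$, so $Y$ obeys the dynamics \eqref{red} on $[0,T)$. Its paths are bounded, so \eqref{energy} gives $\int_0^T|Z|^2ds<\infty$ a.s. Hence the equation holds on $[0,T]$.

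(iii) By symmetry, let $I_+=\infty$ and $I_-<\infty$. Take the solution of Proposition \ref{Pnull} on $[0,T]$ with $x=n$, and stop it at a high level. By uniform integrability, we obtain a bounded solution $Y_n\ge0$ with $Y_n(0)=n$ and $\E Y_n(T)\le2^{-n}$. Let $\xi=\sum_nY_n(T)$.

Suppose that $Y$ is a solution for $\xi$. Lemma \ref{Ltest}, for $-Y$ and $h=g_-$, shows that $Y\ge-K$. As $g$ is Lipschitz, $Y-Y_n$ is a local martingale under an equivalent measure. It is bounded below, hence a supermartingale, and its terminal value is nonnegative. Therefore $Y(0)\ge n$ for every $n$, a contradiction.
\end{proof}

\section{The Series Test and Well-Posedness.}

\subsection{Necessity of the test}

We first convert $\omega_\rho$ into slow moves. Each move must be available for many values of the ratio $a=M/\delta$, because this ratio will be random.

\begin{lemma}\label{Lchord}
Let $0<\rho\le\frac14$ and $\omega_\rho(r)>0$. There are $\eta\in\R^d$, $\Delta>0$ and a Borel set $\mathcal G\subseteq[-2/\rho,2/\rho]$ with
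$$\rho\,\omega_\rho(r)\le2\Delta\le\rho r,\qquad|\eta|\le2\rho^{-2}\Delta,\qquad|\mathcal G|\ge\frac1{64\rho},$$
such that for each $a\in\mathcal G$ there is $\zeta$ with $|\zeta|\le4\rho r$ and $g(\eta+a\zeta+\zeta)-g(\eta+a\zeta)=\Delta$.
\end{lemma}

\begin{proof}
The supremum in \eqref{omega} is attained, since only $|\eta|\le r/\rho$ matters. Take a maximizer $(\eta,w,\vartheta)$, write $\vartheta=e^{-v}$ with $0<v\le2\rho$, and put $2\Delta=|g(\eta+w)-g(\eta+\vartheta w)|$. Then $2\Delta=\rho\,\omega_\rho(r)+\rho^2|\eta|$, which gives the bounds on $\Delta$ and $\eta$.

Let $\mathcal O$ be the closed set of $u\in[\rho,4\rho]$ such that $|g(\eta+w')-g(\eta+e^{-u}w')|\ge\Delta$ for some $|w'|\le r$. For $u\in[3\rho,4\rho]$, the value $g(\eta+e^{-u}w)$ differs by at least $\Delta$ from $g(\eta+w)$ or from $g(\eta+e^{-v}w)$. So $u\in\mathcal O$ or $u-v\in\mathcal O$. Hence $|\mathcal O|\ge\rho/2$.

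For $u\in\mathcal O$, one of the two choices
$$a=\frac1{e^u-1},\quad\zeta=(1-e^{-u})w'\qquad\hbox{or}\qquad a=-1-\frac1{e^u-1},\quad\zeta=-(1-e^{-u})w'$$
gives $g(\eta+a\zeta+\zeta)-g(\eta+a\zeta)\ge\Delta$. Shortening $\zeta$, with $a$ fixed, gives equality. Let $\mathcal G$ be the compact set of all $a$ so obtained. The two branches have disjoint ranges, and on both $|a|\le2/\rho$ and $|da/du|\ge1/(32\rho^2)$. This gives the bound on $|\mathcal G|$.
\end{proof}

For the rest of this subsection, fix $c_0>0$ with $|\cS|>0$.

\begin{proposition}\label{Pblock}
There is $K_0>0$ such that the following holds for all sufficiently small $\rho$, with $\ell=\ln(1/\rho)$. Let $\theta>0$, $0<x<x'$, and
$$\ell^2\le\Gamma\le1/\rho,\qquad I(\omega_\rho;x,x')\ge\Gamma,\qquad|\cS\cap[s',s'']|\ge K_0\ell^2/\Gamma.$$
Then there is a control on $[s',s'']$, depending only on the increments of $W$ after $s'$, with these properties. Starting from $(\delta,M)=(x,0)$, one has $0\le\delta\le x'$ and $\delta(s'')\in\{0,x'\}$, the process $M$ is bounded, the upward drift is at most $\theta$, and
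$$\E\delta(s'')\le K_0\rho^{16}x,\qquad\E|M(s'')|\le K_0\rho^{-4}x.$$
\end{proposition}

\begin{proof}
{\it Step 1. The levels.} For each $k$ with $\rho^{-2}x\le2^k\le x'$ and $\omega_\rho(2^k)>0$, apply Lemma \ref{Lchord} with $r=2^k$, and put $q_k=\Delta/(4\rho2^k)$. Put $q_k=0$ for all other $k$. In the stated range, $2^{-k}\omega_\rho(2^k)/8\le q_k\le1/8$. By \eqref{dyadic},
$$96\sum_kq_k^2\ge\Gamma-2\ell-\ln2\ge\Gamma/2.$$
Apply Lemma \ref{Lthin}, with $k_0$ the least integer such that $2^{k_0}\ge\rho^{-2}x$, and discard further indices if necessary. We obtain $(\eta_n,\Delta_n,\mathcal G_n)$ and $\kappa_n=q_{k_n}$, for $1\le n\le n_*$, with
$$\Delta_1\ge\frac{4x}\rho,\qquad\Delta_{n+1}\ge4\Delta_n,\qquad\Delta_{n_*}\le x',\qquad\frac\Gamma{4000}\le\Sigma:=\sum_n\kappa_n^2\le\Gamma.$$
For $a\in\mathcal G_n$, condition \eqref{chord} holds for $(\Delta_n,\kappa_n)$, with some $\zeta$ and $z=\eta_n+a\zeta$.

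Let $c_2=c_1/256$ and $\beta=c_2\Sigma/(16\ell)$. For small $\rho$, we have $4\le\beta\le1/\rho$. Define $x_n,t_n,\gamma_n$ by \eqref{par}, and let $x_{n_*+1}=x'$. Then
$$x_1\ge x,\qquad x_{n+1}\ge2x_n,\qquad c_2\sum_n\gamma_n=16\ell,\qquad\sum_nt_n\le K\ell^2/\Gamma.$$
If $K_0$ is large, we can choose $s'<s_1<\dots<s_{n_*+1}<s''$ so that each $(s_n,s_{n+1})$ contains a compact interval meeting $\cS$ in measure $t_n$.

\smallskip
{\it Step 2. Convex value functions.} For $n\le n_*+1$, consider controls on $[s_n,s'']$ which, for some $s>s_n$, vanish before $s$ and depend only on the increments of $W$ after $s$. Let $\mathcal A_n$ consist of those for which, starting from $\delta(s_n)=x_n$, one has $0\le\delta\le x'$ and $\delta(s'')\in\{0,x'\}$, the process $M$ is bounded, and the upward drift is at most $\theta(n_*+1-n)/(n_*+1)$. This set contains a fast move if $n\le n_*$, and the zero control if $n=n_*+1$. With $\e=\rho^{20}$, define
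$$v_n(a)=\frac1{x_n}\inf_{\mathcal A_n}\E\big[\delta(s'')+\e|M(s'')|\big],\qquad\hbox{where }(\delta,M)(s_n)=(x_n,ax_n).$$
The right-hand sides of \eqref{fwd} do not involve $M$. Hence $v_n\ge0$ is $\e$-Lipschitz, as is the normalized cost of each fixed control. Also, $v_{n_*+1}(a)\le1+\e|a|$.

The function $v_n$ is convex. Indeed, let $a=pa_1+(1-p)a_2$, and take nearly optimal controls for $a_1$ and $a_2$. Before either begins, use $\zeta=0$ and let $M$ run as a bounded martingale from $ax_n$ to $a_1x_n$ or $a_2x_n$, with probabilities $p$ and $1-p$. This leaves $\delta$ unchanged. Then use the corresponding control.

\smallskip
{\it Step 3. One stage.} Fix $n\le n_*$ and write $v=v_{n+1}$. Suppose that, at a time in $(s_n,s_{n+1})$, we have $0<\delta\le x_{n+1}$ with $M/\delta$ bounded. Make a fast move to $\{0,x_{n+1}\}$ with ratio $M/\delta$, ending at $s_{n+1}$. From $0$, do nothing. From $x_{n+1}$, use a control in $\mathcal A_{n+1}$ that is nearly optimal at the point of a fine finite grid closest to $M(s_{n+1})/x_{n+1}$. By \eqref{fast}, the cost exceeds $\E[\delta\,v(M/\delta)]$ by an arbitrarily small amount. In particular,
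\begin{equation}\label{v1}
v_n(a)\le v(a),\qquad a\in\R.
\end{equation}

For $a\in\mathcal G_n$, first make the slow move with $z=\eta_n+a\zeta$. With the notation of \eqref{slow}, put $N=x_n+\zeta\cdot w_*\ge\frac34x_n$ and $\Xi=\eta_n\cdot w_*/N$. After the move,
$$\delta=N-D,\qquad M=(a+\Xi)N,\qquad\E N=x_n,\qquad\E[N\Xi]=0,\qquad|\Xi|\le\sigma:=\rho^{-2}\kappa_n.$$
The Lipschitz property gives
$$\delta\,v(M/\delta)\le(N-D)v(a+\Xi)+\e|a+\Xi|D\le Nv(a+\Xi)-Dv(a)+\e(|a|+2\sigma)D.$$
Under the probability $(N/x_n)\Pb$, the variable $\Xi$ is centred and lies in $[-\sigma,\sigma]$. By convexity and \eqref{slow},
\begin{equation}\label{v2}
v_n(a)\le v(a)+Q(a)-c_1\gamma_nv(a)+3\e\rho^{-2}\gamma_n,\qquad a\in\mathcal G_n,
\end{equation}
where $Q(a)=\frac12[v(a+\sigma)+v(a-\sigma)]-v(a)\ge0$. The measure $v''$ has mass at most $2\e$. Therefore
$$\int_\R Q(a)da\le\e\sigma^2=\e\rho^{-4}\beta\gamma_n\le\e\rho^{-5}\gamma_n.$$

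{\it Step 4. Averaging.} Let $\bar v_n$ be the mean of $v_n$ over $[-2/\rho,2/\rho]$. On this interval, $|v_n-\bar v_n|\le4\e/\rho$, and $\mathcal G_n$ occupies a fraction at least $1/256$. Averaging \eqref{v2} on $\mathcal G_n$ and \eqref{v1} elsewhere, we obtain
$$\bar v_n\le(1-c_2\gamma_n)\bar v_{n+1}+K\e\rho^{-4}\gamma_n.$$
Iteration gives $\bar v_1\le2e^{-16\ell}+K\e\rho^{-4}/c_2$. Hence $v_1(0)\le K\rho^{16}$.

Finally, make a fast move from $x$ to $\{0,x_1\}$ on $[s',s_1]$, with $Z'=0$. From $x_1$, use a nearly optimal control for $v_1(0)$. This gives $\E[\delta(s'')+\rho^{20}|M(s'')|]\le K\rho^{16}x$, as required.
\end{proof}

\begin{proposition}\label{Pnon}
If {\rm(U)} fails, then \eqref{red} has two solutions with the same terminal value and different initial values.
\end{proposition}

\begin{proof}
If $I_+=\infty$ or $I_-=\infty$, compare the zero solution with that of Proposition \ref{Pnull}. So let $I_\pm<\infty$. Take $(r_i)$ for which the series in (U) converges, and put
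$$\Gamma_i=I(\omega_{\rho_i};r_i,r_{i+1})\wedge\rho_i^{-1},\qquad\ell_i=2^i\ln2.$$
For large $i_0$, we have $\ell_i^2\le\Gamma_i$ for $i\ge i_0$, and $K_0\sum_{i\ge i_0}\ell_i^2/\Gamma_i<|\cS|$. Choose $0=s_{i_0}<s_{i_0+1}<\cdots<T$ with $|\cS\cap[s_i,s_{i+1}]|=K_0\ell_i^2/\Gamma_i$.

Start from $(\delta,M)=(r_{i_0},0)$. On $\{\delta(s_i)=r_i\}$, apply Proposition \ref{Pblock} on $[s_i,s_{i+1}]$ with $(\rho,x,x',\theta)=(\rho_i,r_i,r_{i+1},2^{-i})$. On $\{\delta(s_i)=0\}$, do nothing. If $i_0$ is large, then
$$\E\delta(s_{i+1})\le\rho_{i+1}^7\,\E\delta(s_i),\qquad\E|M(s_{i+1})-M(s_i)|\le K_0\rho_i^{-4}\,\E\delta(s_i).$$
By Lemma \ref{LD}, the control is pathwise square integrable, $\delta$ is of class (D), and $\delta(T)=0$. The increments of $M$ are summable in $L^1$, so $M$ is a uniformly integrable martingale. By the remark after \eqref{apriori}, $\E\int_0^T|g(Z')|ds<\infty$. Thus
$$Y'(s)=M(s)-\int_0^sF(\theta)g(Z'(\theta))d\theta$$
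is of class (D). The required solutions are $(Y',Z')$ and $(Y'+\delta,Z'+\zeta)$.
\end{proof}

\subsection{Sufficiency of the test}

\begin{lemma}\label{LUI}
Condition {\rm(U)} implies $I_\pm<\infty$.
\end{lemma}

\begin{proof}
If $I(\omega_{\rho_i};1,\infty)=\infty$ for all $i$, one can choose $(r_i)$ so that the $i$-th integral in (U) exceeds $8^i$. Hence $I(\omega_\rho;1,\infty)<\infty$ for some $\rho=\rho_i$. One passes from $z$ to $z/2$ by $1/\rho$ dilations of ratio $2^{-\rho}\ge1-\rho$. Therefore $\bar g(r)\le\bar g(r/2)+\omega_\rho(r)$. So $2^{-k}\bar g(2^k)$ is at most half its predecessor plus a square summable term. It is therefore square summable over $k\ge0$, and \eqref{dyadic} concludes the proof.
\end{proof}

\begin{lemma}\label{Lpt}
Let $0<\rho\le\frac14$, and let $h$ be the gauge $(\omega_\rho+\bar g)/2$. If $z=a\zeta+\eta$ and $b=\sqrt{1+a^2}\le1/\rho$, then
$$|g(z+\zeta)-g(z)|\le10\,b^{-1}h(4b|\zeta|)+20\rho|\eta|.$$
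\end{lemma}

\begin{proof}
If $|a|\le2$ and $|\eta|\le|\zeta|$, the left side is at most $2\bar g(4|\zeta|)$, and $b\le\sqrt5$. This gives the claim.

Otherwise, write $z=a'\zeta+\eta'$, where $a'=a$ if $|a|>2$, and $a'=2$ if $|a|\le2$. Then $|\eta'|\le5|\eta|$. The segment from $a'\zeta$ to $(a'+1)\zeta$ lies on a ray from the origin, and its points have norms in $[b|\zeta|/3,3b|\zeta|]$. Cut it into $\lceil3/(b\rho)\rceil\le4/(b\rho)$ equal pieces. By \eqref{omega}, $g(\eta'+\cdot\,)$ changes by at most $\rho\,\omega_\rho(3b|\zeta|)+\rho^2|\eta'|$ across each piece. Summing gives the claim.
\end{proof}

\begin{proposition}\label{Pcomp}
Let {\rm(U)} hold. If $(Y,Z)$ and $(Y',Z')$ are solutions of \eqref{red} with $Y(T)\le Y'(T)$, then $Y\le Y'$ on $[0,T]$.
\end{proposition}

\begin{proof}
Let $\delta=Y-Y'$ and $\zeta=Z-Z'$. Suppose that $\Pb(\delta(s_0)\ge\e_0)>0$ for some $s_0$ and $\e_0>0$. We condition on this event and take $s_0$ as the origin of time, so that $\delta(0)\ge\e_0$. By Lemma \ref{LUI} and \eqref{apriori}, $M=\int_0^\cdot Z'\cdot dW$ is of class (D).

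\smallskip
{\it Step 1. Changes of measure.} We follow the paths on which $\delta$ survives, in the spirit of F\"ollmer's exit measure \cite{Follmer}. Let $\tau_0\le T$ be the first zero of $\delta$. On $[0,\tau_0)$, set
$$\lambda=\frac\zeta\delta,\qquad\alpha=\frac{F[g(Z)-g(Z')]}\delta,\qquad A(s)=\int_0^s\alpha\,d\theta,\qquad N=\frac{e^A\delta}{\delta(0)}.$$
Then $dN=N\lambda\cdot dW$. Let
$$\sigma_i=\tau_0\wedge\inf\Big\{s<\tau_0\Bigm|\int_0^s|\alpha|d\theta\ge2^i\Big\},\qquad R_i=\delta(\sigma_i).$$
Before $\sigma_i$ we have $|A|\le2^i$. So $N(\cdot\wedge\sigma_i)$ is a continuous local martingale of class (D), with final value $0$ on $\{\sigma_i=\tau_0\}$. Thus $\Pb_i=N(\sigma_i)\Pb$ is a probability, $\Pb_i(\sigma_i<\tau_0)=1$, and $\Pb_{i+1}=\Pb_i$ on $\cF_{\sigma_i}$.

In Steps 2 and 3, we fix $i$ and work under $\Pb_{i+1}$ on $[0,\sigma_{i+1}]$. There $d\widehat W=dW-\lambda\,ds$ defines a Brownian motion, and
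\begin{equation}\label{gain}
\int_{\sigma_i}^{\sigma_{i+1}}|\alpha|ds=2^i,\qquad d\ln\delta=\lambda\cdot d\widehat W+\big(\tfrac12|\lambda|^2-\alpha\big)ds.
\end{equation}
Put $L=\exp(2^{i+1})$ and $\rho=\rho_{i+4}$. Then $e^A\le L$ and $\rho L^4\le1$.

\smallskip
{\it Step 2. A decomposition of $Z'$.} Let $m=e^{-A}M/\delta$. It\^o's formula gives
$$dm=\nu\cdot d\widehat W,\qquad\nu=e^{-A}Z'/\delta-m\lambda,\qquad m(0)=0.$$
Let $\tau$ be the first time $|m|=L$, capped at $\sigma_{i+1}$. Since $\E_{i+1}|m(\tau)|\le\|M\|_D/\e_0$, we have
$$\Pb_{i+1}(\tau<\sigma_{i+1})\le K/L,\qquad\E_{i+1}\int_0^\tau|\nu|^2ds\le L^2.$$
Define a slowly varying approximation of $m$ by
$$d\bar m=\frac{(m-\bar m)|\lambda|^2}{4L^2}ds,\qquad\bar m(0)=0.$$
Then $|\bar m|\le L$ on $[0,\tau]$, and It\^o's formula for $(m-\bar m)^2$ gives $\E_{i+1}\int_0^\tau(m-\bar m)^2|\lambda|^2ds\le2L^4$. Now write
$$Z'=a\zeta+\eta,\qquad a=e^A\bar m,\qquad\eta=e^A\delta\,[(m-\bar m)\lambda+\nu].$$
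It follows that $\E_{i+1}\int_0^\tau|\eta|^2\delta^{-2}ds\le6L^6$. Hence, outside an event of probability at most $K/L$,
\begin{equation}\label{good}
\tau=\sigma_{i+1},\qquad\int_0^{\sigma_{i+1}}\frac{|\eta|}\delta ds\le L^4.
\end{equation}

Let $b=\sqrt{1+a^2}$ and $V=4b\delta$. On $[0,\tau]$, we have $b\le2L^2\le1/\rho$ and $|\dot a-\alpha a|\le\frac12|\lambda|^2$. So $|\frac d{ds}\ln b|\le|\alpha|+\frac14|\lambda|^2$, and by \eqref{gain},
\begin{equation}\label{lnV}
d\ln V=\lambda\cdot d\widehat W+\mu\,ds,\qquad\mu\ge\tfrac14|\lambda|^2-2|\alpha|\quad\hbox{on }[0,\tau].
\end{equation}

{\it Step 3. A lower bound for $\sigma_{i+1}-\sigma_i$.} Let $h=(\omega_\rho+\bar g)/2$, take $H$ from Lemma \ref{LH}, and put $\chi(y)=e^yH(e^y)\in[0,8]$. For an integer $\beta\in[1,4^i]$, let $y(s)=\ln(\beta V(s))$. By Lemmas \ref{Lpt} and \ref{LH}, on $[0,\tau]$,
\begin{equation}\label{alpha}
|\alpha|\le40\frac{h(V|\lambda|)}V+20\rho\frac{|\eta|}\delta\le40\beta+\frac{40}\beta\chi(y)|\lambda|^2+20\rho\frac{|\eta|}\delta.
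\end{equation}
To integrate the middle term, choose $\Psi$ with $\Psi'(y)=2\int_{-\infty}^ye^{(v-y)/4}\chi(v)dv$. Then
$$0\le\Psi'\le64,\qquad\tfrac12\Psi''+\tfrac18\Psi'=\chi.$$
Let $U=\int_{\sigma_i}^\cdot\Psi'(y)\lambda\cdot d\widehat W$. By \eqref{lnV}, on $[\sigma_i,\tau]$,
$$d\Psi(y)\ge\big[\chi(y)|\lambda|^2-128|\alpha|\big]ds+dU+\tfrac1{512}d\langle U\rangle.$$
By the exponential martingale inequality, $U+\langle U\rangle/512$ stays above $-2^i$ outside an event of probability at most $\exp(-2^i/256)$.

Put $\Gamma_i=I(h;R_i,R_i\vee R_{i+1})$. We have $0\le y-\ln\delta\le K2^i$ on $[0,\tau]$, and $\Psi$ is nondecreasing and Lipschitz. Using $\Psi'=8\chi-4\Psi''$ and Lemma \ref{LH}, we obtain on the event \eqref{good}
$$\Psi(y(\sigma_{i+1}))-\Psi(y(\sigma_i))\le\Psi(\ln R_{i+1})-\Psi(\ln R_i)+K2^i\le K(2^i+\Gamma_i).$$
Consequently, outside an event of probability at most $p_i=K/L+4^i\exp(-2^i/256)$, \eqref{good} holds and
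$$\int_{\sigma_i}^{\sigma_{i+1}}\chi(y)|\lambda|^2ds\le K(2^i+\Gamma_i)\qquad\hbox{for all integers }\beta\in[1,4^i].$$
Let $t_i=\sigma_{i+1}-\sigma_i+2^{-i}\le T+1$. Integrating \eqref{alpha} and using \eqref{gain}, we get for all these $\beta$
$$2^i\le40\beta t_i+K\beta^{-1}(2^i+\Gamma_i)+20.$$
For large $i$, we may take $\beta=\lfloor2^i/(80t_i)\rfloor$. This gives $4^i\le Kt_i(2^i+\Gamma_i)$. Hence, for all $i$ beyond a deterministic index,
\begin{equation}\label{time}
\Pb_{i+1}\big(4^i>Kt_i\Gamma_i\big)\le p_i.
\end{equation}

{\it Step 4. The contradiction.} The laws of $(\sigma_j,R_j)_{j\le i}$ under $\Pb_i$ are consistent. Kolmogorov's theorem gives a law on infinite sequences with these marginals. The event in \eqref{time} depends only on $\sigma_i,\sigma_{i+1},R_i,R_{i+1}$, and $\sum_ip_i<\infty$. By the Borel--Cantelli lemma, there is a numerical sequence $(\sigma_i,R_i)$, with $\sigma_i$ nondecreasing in $[0,T]$ and $R_i>0$, such that $4^i\le Kt_i\Gamma_i$ for all large $i$.

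Then $\Gamma_i\to\infty$, so by \eqref{dyadic} the $R_i$ eventually increase to infinity. Since $I(\bar g;1,\infty)<\infty$, we have for large $i$
$$\frac{4^i}{1+I(\omega_{\rho_{i+4}};R_i,R_{i+1})}\le Kt_i.$$
But $\sum_it_i\le T+1$. Taking $r_{i+4}=R_i$ for large $i$, and $r_j=1$ for the remaining indices, contradicts (U).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThU}]
Clearly (c) implies (b). Proposition \ref{Pnon} shows that (b) implies (a), and gives the last assertion.

Assume (a). Existence follows from Lemma \ref{LUI} and Theorem \ref{ThE}(i). Proposition \ref{Pcomp} gives uniqueness of $Y$, and hence of $Z$. For continuity, let $\xi_n\to\xi$ in $L^1$. It suffices to treat a subsequence with $\sum_n\E|\xi_n-\xi|<\infty$. Let $Y_n^\pm$ be the solutions for $\xi\pm\sum_{j\ge n}|\xi_j-\xi|$. By Proposition \ref{Pcomp}, they are monotone in $n$ and enclose the solutions for $\xi_n$ and $\xi$. By Lemma \ref{Lmono} and uniqueness, they converge to the solution for $\xi$. The convergence is a.s.\ uniform, by Dini's theorem. By \eqref{apriori}, one uniformly integrable martingale dominates them all. Hence $\|Y_n^+-Y_n^-\|_D\to0$.
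\end{proof}

\section{Examples and the Recursive Cost Functional.}

Let $\varpi(r)=\sup_{|z-z'|\le r}|g(z)-g(z')|$ be the modulus of continuity of $g$. Since only $|\eta|\le r/\rho$ matters in \eqref{omega},
\begin{equation}\label{bounds}
\omega_\rho(r)\le\min\big\{r,\ \rho^{-1}\varpi(\rho r),\ 2\rho^{-1}\bar g(2r/\rho)\big\}.
\end{equation}
Note also that (U) holds whenever $I(\omega_{\rho_i};1,\infty)\le K4^i$ for infinitely many $i$.

\begin{example}
Let $1\le q\le p+1$, and let $g(z)=c\,\varphi(|z|)$, where
$$\varphi(r)=r\,l(r)^{-p}\sin\big(l(r)^q\big),\qquad l(r)=\ln(e+r),$$
and $c>0$ is small enough for (H2). Then {\it\eqref{BSDE} is solvable for all integrable data, and it is well-posed if and only if $p>\frac12$ and $q\le p+\frac12$.}

Indeed, $g_+(r)$ and $g_-(r)$ are both of order $r(\ln r)^{-p}$ for large $r$. So Theorem \ref{ThE} gives solvability, and gives non-uniqueness for $p\le\frac12$. Now let $p>\frac12$, and note that
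$$\varphi'(r)=\frac{qr}{e+r}\,l^{\,q-1-p}\cos(l^q)+O(l^{-p}).$$
If $q\le p+\frac12$, then $\varpi(r)\le Kr\,l(r)^{-1/2}$. Fix $n\ge2$ with $n(2p-1)\ge4$. Split $[1,\infty)$ at $\ln r=2\ln(1/\rho)$ and at $\ln r=\rho^{-n}$, and use the three bounds of \eqref{bounds} in turn. This gives $I(\omega_\rho;1,\infty)\le K\ln(1/\rho)$, so (U) holds.

If $q>p+\frac12$, then $q>1$. For large $r$, take $w$ with $|w|\in[r/2,r]$ at which the cosine equals one. If $\ln r\le\rho^{-1/q}$, the phase changes by $O(\rho^{1/q})$ between $(1-\rho)w$ and $w$. So $\omega_\rho(r)\ge K^{-1}r(\ln r)^{q-1-p}$ for small $\rho$. With $\ln r_{i+1}=\rho_i^{-1/q}$, the $i$-th integral in (U) grows at least like a positive power of $1/\rho_i$. Thus (U) fails.
\end{example}

\begin{example}
Let $d=1$. For $k\ge1$, let $\phi_k$ be the tent function with slopes $\pm1$ and support $[2^k,2^k+2^k/k]$. For an infinite set $\cN$ of positive integers, put
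$$g_\cN(z)=\frac{z^-}{\ln(e+z^-)}+\sum_{k\in\cN}\phi_k(z).$$
All these generators have the same growth functions and the same modulus of continuity:
$$g_+(r)=\frac r{\ln(e+r)},\qquad g_-(r)=0,\qquad\varpi(r)=r.$$
For $\cN=\mathbb N$, taking $w$ at the top of a tent gives $\omega_\rho(r)\ge r/4$ for $4\le r\le2^{1/(3\rho)}$. So (U) fails, with $r_{i+1}=2^{1/(3\rho_i)}$.

Now suppose that $\cN$ misses $[i,\rho_i^{-4}]$ for infinitely many $i$. For such $i$ and $\rho=\rho_i$, apply \eqref{bounds} to the two parts of $g_\cN$ separately. This gives
$$\omega_\rho(r)\le\frac r{\ln(e+\rho r)}+r\wedge\frac{2^{i+1}}\rho+\frac{Kr}{\rho^2\ln(2r/\rho)}{\bf1}_{\{\log_2(2r/\rho)\ge\rho^{-4}\}}.$$
Hence $I(\omega_\rho;1,\infty)\le K2^i$, and (U) holds. Thus {\it growth and modulus of continuity together do not determine well-posedness.}

One can choose $\cN$ so that its complement $\cN'$ has the same property. Then $g_\cN$ and $g_{\cN'}$ are both well-posed. Their average is not, since it satisfies $\omega_\rho(r)\ge r/8$ for $4\le r\le2^{1/(3\rho)}$.
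\end{example}

Finally, we return to recursive costs, with $d=1$. By {\it LQ data} we mean the system \eqref{state} together with
$$\xi=\langle GX(T),X(T)\rangle+2\langle g_0,X(T)\rangle,\qquad f=\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle+2\langle q,X\rangle+2\langle r,u\rangle.$$
All coefficients are deterministic, the matrices are bounded, $b(\cdot)\in L^1$, and $\sigma(\cdot),q(\cdot),r(\cdot)\in L^2$. No definiteness is assumed.

\begin{corollary}
{\rm(i)} Let {\rm(H1)--(H2)} hold. Then $J(x;u(\cdot))=Y(0)$ is defined and single-valued, for all LQ data, all $x$ and all $u(\cdot)\in\mathscr U^2$, if and only if $g$ satisfies {\rm(U)}. In that case $J$ is continuous.

{\rm(ii)} Let $g(z)=z$, and let $E(\cdot),F(\cdot)$ be bounded and deterministic, with $F(\cdot)$ not a.e.\ zero. For any LQ data, any $x$, any $u(\cdot)\in\mathscr U^2$ and any $y\in\R$, BSDE \eqref{BSDE} has a class {\rm(D)} solution with $Y(0)=y$.
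\end{corollary}

\begin{proof}
By the standard $L^2$ estimates for \eqref{state}, the map $(x,u(\cdot))\mapsto(\xi,f(\cdot))$ is continuous into the norm \eqref{L1}. So Theorem \ref{ThU} gives sufficiency and continuity in (i), and Theorem \ref{ThE}(ii) gives (ii).

For necessity in (i), take $dX=u\,dW$ in $\R^2$, with $G=\operatorname{diag}(1,-1)$ and all other weights zero. By martingale representation of $(\sqrt{\xi^+},\sqrt{\xi^-})$, every integrable $\xi$ arises from some $x$ and $u(\cdot)$. Now use the last assertion of Theorem \ref{ThU}.
\end{proof}

Thus, when $F(\cdot)\not\equiv0$, a selection rule such as the generalized solution of \cite{LY} is indispensable. The class (D) requirement alone allows every control to have every cost.

\section{Conclusions.}

For scalar BSDEs of the form \eqref{BSDE}, under (H1)--(H2), we have characterized both solvability and well-posedness for all integrable data. The answers depend on $g$ only, and not on $T$, $E(\cdot)$ or $F(\cdot)$. Solvability is decided by the two integrals $I_\pm$, and well-posedness by the test (U).

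The theorems do not cover systems, non-Lipschitz generators, or a general joint dependence on $(s,\omega,y,z)$. Exact criteria in these settings remain to be found.

\end{document}
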